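# A Short Proof of the Degrees of Freedom Regions of Tree Networks With and Without Non-Signaling Assistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Jafar determined the degrees of freedom (DoF) regions, with and without non-signaling (NS) assistance, of coordinated multipoint broadcast channels with tree connectivity. The fading is i.i.d. and known to the receivers, and the transmitter knows only the connectivity. The channel is either noise-free over $\mathbb F_q$ with uniform non-zero coefficients, or real Gaussian with coefficients that have a bounded density and are bounded away from zero and infinity. The hard part of their theorem is the classical converse. It rests on the Aligned Images argument, which they adapt to $\mathbb F_q$ and import from earlier work for the Gaussian model. We give a short, self-contained proof of the whole theorem that treats both models together. Aligned images are replaced by an entropy inequality that follows from two applications of Jensen's inequality and one of Gibbs' inequality. No discretization of the channel or functional dependence reduction is needed. The extremal $K$-fold gain from NS assistance in $K$-user discrete memoryless broadcast channels follows as a corollary.

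## 1 Introduction

A non-signaling resource correlates distant parties without letting them communicate. It cannot raise the capacity of a point-to-point discrete memoryless channel [1], and Fawzi and Fermé [2] asked whether it can help in a broadcast channel (BC). Yao and Jafar [3] showed that it can multiply the sum-capacity by a factor approaching the number of users. This follows from their main theorem [3, Thm. 6], which gives the classical and NS-assisted DoF regions of tree networks. The NS-assisted scheme behind the gain is simple. Most of the effort goes into the opposite question: *why can a classical transmitter not do the same?*

### 1.1 Converse Bounds in Prior Works

The answer is that a classical transmitter cannot hide its signal from a receiver whose channel it does not know. The resulting collapse of DoF was conjectured by Lapidoth, Shamai and Wigger [4] and proved by Davoodi and Jafar [5] with the Aligned Images argument. That argument has four stages.

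1. Replace the Gaussian channel by a discrete deterministic one.
2. Reduce to inputs that are functions of one receiver's output.
3. Bound a difference of entropies by the expected size of an aligned image set.
4. Estimate this size from pairwise alignment probabilities.

Reference [3] carries out stages 2–4 over $\mathbb F_q$ and cites [5] for the Gaussian model. We know of no proof of the classical converse by another route. More recently, the NS-assisted capacity region of every discrete memoryless BC was identified with Sato's region [6]. That result does not supply the classical converse.

### 1.2 Comparing Entropies Through a Potential

We keep only the pairwise estimate from stage 4. To the input distribution we attach a *potential* $u$, which measures how close an independent copy of the input tends to be to a given input. Up to small errors, the single number $-\mathbb E\log u(X)$ lies below the output entropy of one receiver, and above that of any receiver that hears a subset of its antennas. This compares the two entropies directly on the original channel (Theorem 1).

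The idea comes from the potential-theoretic study of projections, due to Kaufman [7] and developed for measures by Hunt and Kaloshin [8]. The closest argument is Falconer's [9], where one kernel bounds the covering numbers of all projections from above and of typical projections from below. An entropy version of the projection theorem appears in [10]. Passing from collision probabilities to entropy is familiar from the leftover hash lemma [11], and bounding an output entropy with a test density from [12]. Our contribution is the $n$-letter inequality of Theorem 1 and the resulting proof of the tree network theorem.

The other parts of the proof streamline known arguments. The NS converse merges the argument of Matthews [1] with the same-marginals idea in [3]. The NS box, the rounding step and the time-division schedule are adapted from [3], and the telescoping of Fano bounds is as in [3, 5]. We prove all of these here, and assume only textbook information theory [13].

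### 1.3 Notation

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A superscript $(\tau)$ denotes channel use $\tau$. Unless a single use is being discussed, $X,Y_k,G,Z$ denote blocks of $n$ uses. Tx is the transmitter and Rx-$k$ is receiver $k$.

## 2 Problem Formulation

### 2.1 Coordinated Multipoint BC: $\mathbb F_q$ and Gaussian Models

The Tx has $B$ antennas. Rx-$k$, $k\in[K]$, hears a non-empty set $S_k\subseteq[B]$ of them. It observes $\overline Y_k=(Y_k,G_k)$, where

$$Y_k^{(\tau)}=G_k^{(\tau)}\cdot X^{(\tau)}+Z_k^{(\tau)} .$$

Here $G^{(\tau)}_{kb}=0$ for $b\notin S_k$, and the other coefficients are i.i.d. over $k,b,\tau$. The noise is independent of the coefficients. The messages and the input are jointly independent of $(G,Z)$.

* **$\mathbb F_q$ model.** Symbols lie in $\mathbb F=\mathbb F_q$, the non-zero coefficients are uniform on $\mathbb F_q^\times$, and $Z=0$.
* **Gaussian model.** Symbols lie in $\mathbb F=\mathbb R$, and the noise is i.i.d. standard normal. The non-zero coefficients satisfy $1/c\le|G^{(\tau)}_{kb}|\le c$ and have a density bounded by $f_{\max}$. The input obeys $\sum_\tau\mathbb E\|X^{(\tau)}\|^2\le nP$.

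Integrals, densities and the entropy $h$ are taken with respect to counting measure on $\mathbb F_q$ and Lebesgue measure on $\mathbb R$. Let $\varphi$ be the noise density, which is the indicator of $0$ in the $\mathbb F_q$ model. In both models $\varphi\le1$.

In the Gaussian model the average received power is at most $P'=1+c^2BP$. Set $\Lambda=\log q$ or $\Lambda=\frac12\log(2\pi eP')$, according to the model, so that $\Lambda\ge1$. For any collection $U$ of messages,

$$0\le h(Z_k)\le h(Y_k\mid G,U)\le n\Lambda. \tag{1}$$

**Definition 1 (Tree network).** The antennas are the non-root nodes of a rooted tree. Each Rx-$k$ is associated with an antenna $b(k)$, and $S_k$ consists of $b(k)$ and its non-root ancestors. Each set $A_b=\{k:b(k)=b\}$ is non-empty.

### 2.2 Classical and NS-Assisted Coding Schemes

The messages $W_k\in\mathcal M_k$ are independent and uniform, and $\mathcal M=\prod_k\mathcal M_k$. A classical scheme consists of an encoder and $K$ decoders, possibly stochastic.

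An NS-assisted scheme is a box $\mathcal Z(x,\widehat w_1,\dots,\widehat w_K\mid w,\overline y_1,\dots,\overline y_K)$, that is, a conditional distribution with finite output alphabets. The Tx enters $w$ and obtains the channel input $x$. Rx-$k$ enters $\overline y_k$ and obtains its estimate $\widehat w_k$. The box must be *non-signaling*: the joint distribution of the outputs of any group of parties depends only on that group's inputs. The joint law of all variables is the product of $1/|\mathcal M|$, the box and the channel law. Independent boxes combined with local processing again form such a box.

Let $P_e=\max_k\Pr(\widehat W_k\ne W_k)$. A rate tuple is achievable if some sequence of schemes has $P_e\to0$ and $\lim\frac1n\log|\mathcal M_k|\ge R_k$ for all $k$. The capacity regions $\mathcal C$ and $\mathcal C^{\rm NS}$ are the closures of the sets of achievable tuples. Their largest sum-rates are $C_\Sigma$ and $C^{\rm NS}_\Sigma$.

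A DoF tuple $d$ is achievable if rate tuples in the capacity region can be chosen so that $\lim R_k/\log q\ge d_k$ as $q\to\infty$, or $\lim R_k/(\frac12\log P)\ge d_k$ as $P\to\infty$, for all $k$. Either denominator may be replaced by $\Lambda$. The closures of the sets of achievable DoF tuples are $\mathcal D$ and $\mathcal D^{\rm NS}$.

## 3 Results

### 3.1 Receivers With Nested Connectivity

**Theorem 1 (Entropy comparison).** *In either model of Section 2.1, suppose $S_j\subseteq S_k$. Let $X$ be any input of length $n$ that is independent of $(G,Z)$ and, in the Gaussian model, has finite second moment. For $0<\epsilon\le1$,*

$$h(Y_j\mid G)\le(1+\epsilon)\,h(Y_k\mid G)+n\log(\kappa/\epsilon), \tag{2}$$

*where $\kappa=2$ in the $\mathbb F_q$ model and $\kappa=2(1+f_{\max})^2(1+cB)^2$ in the Gaussian model. In the $\mathbb F_q$ model, also $h(Y_j\mid G)\le h(Y_k\mid G)+n$.*

*Proof.* Define a weight $\langle a\rangle\ge1$ on $\mathbb F$, and quantities $\alpha,\beta,\sigma$, as follows.

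| Model | $\langle a\rangle$ | $\alpha$ | $\beta$ | $\sigma=\int\langle a\rangle^{-1-\epsilon}da$ |
|---|---|---|---|---|
| $\mathbb F_q$ | $1$ if $a=0$, else $q-1$ | $1$ | $1$ | at most $2$ |
| Gaussian | $1+\lvert a\rvert$ | $1+f_{\max}$ | $cB+\lvert Z_j\rvert$ | $2/\epsilon$ |

For $v\in\mathbb F^B$ put $\langle v\rangle=\max_{b\in S_k}\langle v_b\rangle$. In a single channel use, for every fixed $v$,

$$\mathbb E\,\varphi(G_k\cdot v+Z_k)\le\frac{\alpha}{\langle v\rangle},\qquad\qquad\langle G_j\cdot v+Z_j\rangle\le\beta\langle v\rangle. \tag{3}$$

For the first bound, take $b\in S_k$ attaining the maximum, with $v_b\neq 0$ if possible, and condition on everything except $G_{kb}$. The case $v_b=0$ is trivial. Otherwise, over $\mathbb F_q$ at most one of the $q-1$ values of $G_{kb}$ makes the argument of $\varphi$ vanish. Over $\mathbb R$ the expectation is at most both $1$ and $f_{\max}/|v_b|$.

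The second bound uses $S_j\subseteq S_k$. Over $\mathbb F_q$, it holds because $G_j\cdot v\ne0$ forces $\langle v\rangle=q-1$. Over $\mathbb R$, it follows from the triangle inequality and $cB\ge1$.

Now let $\widetilde X$ be an independent copy of $X$, and let $\widetilde{\mathbb E}$ average over $\widetilde X$ only. Put $D=X-\widetilde X$ and define the potential

$$u(X)=\widetilde{\mathbb E}\prod_{\tau=1}^n\langle D^{(\tau)}\rangle^{-1}.$$

*[Lower bound at Rx-$k$]:* Given $G$, the density of $Y_k$ is $y\mapsto\widetilde{\mathbb E}\prod_\tau\varphi(y^{(\tau)}-G_k^{(\tau)}\cdot\widetilde X^{(\tau)})$. Hence

$$\begin{aligned}
h(Y_k\mid G)&=-\mathbb E\log\widetilde{\mathbb E}\prod_\tau\varphi\big(G_k^{(\tau)}\cdot D^{(\tau)}+Z_k^{(\tau)}\big)\\
&\ge-\mathbb E\log u(X)-n\log\alpha .
\end{aligned}\tag{4}$$

Step (4) uses Jensen's inequality to move the average over $(G,Z)$ inside the logarithm, with $X$ fixed. That average factors over $\tau$, and the first bound in (3) applies to each factor. In particular, $\mathbb E\log u(X)$ is finite.

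*[Upper bound at Rx-$j$]:* Given $G$, the function $r(y)=\sigma^{-n}\,\widetilde{\mathbb E}\prod_\tau\langle y^{(\tau)}-G_j^{(\tau)}\cdot\widetilde X^{(\tau)}\rangle^{-1-\epsilon}$ is a probability density. Gibbs' inequality $h(Y_j\mid G)\le-\mathbb E\log r(Y_j)$ gives

$$\begin{aligned}
h(Y_j\mid G)&\le n\log\sigma-\mathbb E\log\widetilde{\mathbb E}\prod_\tau\big\langle G_j^{(\tau)}\cdot D^{(\tau)}+Z_j^{(\tau)}\big\rangle^{-1-\epsilon}\\
&\le n\log\sigma+(1+\epsilon)\big(n\,\mathbb E\log\beta-\mathbb E\log u(X)\big).
\end{aligned}\tag{5}$$

Step (5) uses the second bound in (3), whose factor $\beta$ does not involve $\widetilde X$. It then uses Jensen's inequality in the form $\widetilde{\mathbb E}[T^{1+\epsilon}]\ge(\widetilde{\mathbb E}\,T)^{1+\epsilon}$.

Subtracting $1+\epsilon$ times (4) from (5) cancels the potential and leaves

$$h(Y_j\mid G)-(1+\epsilon)h(Y_k\mid G)\le n\log\sigma+(1+\epsilon)\,n\,\mathbb E\log(\alpha\beta).$$

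This gives (2), since $\mathbb E\beta\le1+cB$ in the Gaussian model. Over $\mathbb F_q$ the right side is at most $n$, and we may let $\epsilon\to0$. ∎

**Remark 1.** The loss of one bit per use over $\mathbb F_q$ is the same as in [3], and it cannot be reduced in general. Let $q$ be even, $S_j=\{1\}$, $S_k=\{1,2\}$ and $X=(T,T^2)$ with $T$ uniform. Then $Y_j$ determines $T$, while $Y_k$ is a two-to-one function of $T$.

### 3.2 Tree Networks

**Theorem 2 (Tree network DoF regions [3, Thm. 6]).** *For every tree network, under both models of Section 2.1,*

$$\mathcal D=\Big\{d\in\mathbb R_+^K:\ \sum_{k:\,b(k)\in\mathcal P}d_k\le1\ \text{ for every root-to-leaf path }\mathcal P\Big\}, \tag{6}$$

$$\mathcal D^{\rm NS}=\Big\{d\in\mathbb R_+^K:\ \sum_{k\in A_b}d_k\le1\ \text{ for every }b\in[B]\Big\}. \tag{7}$$

*Under the $\mathbb F_q$ model, $\mathcal C^{\rm NS}=(\log q)\,\mathcal D^{\rm NS}$ for every $q$.*

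Appendix A proves the NS-assisted statements and Appendix B proves the classical one. We make two observations.

1. The power $P$ does not appear in (2). We can therefore condition on messages without tracking how the power is divided among their values.
2. Theorem 1 allows $S_j=S_k$. Receivers associated with the same antenna need no separate treatment in the classical converse.

**Corollary 1 (Sum-DoF and extremal gain [3, Cor. 1, Thm. 7]).** *The classical sum-DoF of a tree network is its number of leaves, and its NS-assisted sum-DoF is $B$. Over all $K$-user discrete memoryless BCs with finite alphabets and $C_\Sigma>0$, the supremum of $C^{\rm NS}_\Sigma/C_\Sigma$ is $K$.*

*Proof.* Adding the constraints in (6), or in (7), gives the upper bounds on the sum-DoF. They are attained by giving one DoF to one receiver at each leaf, or at each antenna, respectively.

For a path with $B=K$ over $\mathbb F_q$, Theorem 2 gives $C_\Sigma^{\rm NS}=K\log q$, while (12) below gives $C_\Sigma\le\log q+K-1$. The ratio thus approaches $K$ as $q\to\infty$. It never exceeds $K$ in any BC, because Remark 2 below shows that every NS-assisted rate $R_k$ is at most $C_\Sigma$. ∎

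## 4 Conclusion

The classical limit of a tree network comes from the two elementary estimates in (3). Random coefficients rarely map distant inputs to nearby outputs, and bounded coefficients never map nearby inputs to distant outputs. One potential turns these facts into an entropy comparison for both channel models. We have treated only i.i.d. fading. The Aligned Images bounds of [5] also cover correlated fading and channel knowledge that improves with power, and it would be interesting to see how much of that theory the same argument recovers.

## Appendix A. Proof of Theorem 2: NS-Assisted Coding

### A.1 Proof of NS Converse

**Lemma 1.** *Consider an NS-assisted scheme over a BC. Let $A$ be a set of receivers with the same marginal channel, of $n$-letter density $\mathcal N(\overline y\mid x)$, and let $\mathcal M_A=\prod_{k\in A}\mathcal M_k$. For every probability density $Q$, every $\gamma>0$ and every $k\in A$,*

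$$1-|A|P_e\le\Pr\big\{\mathcal N(\overline Y_k\mid X)>\gamma\,Q(\overline Y_k)\big\}+\frac{\gamma}{|\mathcal M_A|}. \tag{8}$$

*Proof.* Let $\mathcal Z_A(x,v\mid w,\overline y)$ be the probability that the Tx obtains $x$ and the receivers in $A$ obtain $v\in\mathcal M_A$, when the Tx enters $w$ and all these receivers enter the same $\overline y$. Give $(W,X,\overline Y,V)$ the density $\mathcal Z_A(x,v\mid w,\overline y)\,\mathcal N(\overline y\mid x)/|\mathcal M|$.

The marginal of the box for the Tx and Rx-$k$ does not depend on the other receivers' inputs. So for each $k\in A$, the tuple $(W,X,\overline Y,V_k)$ has the same law as $(W,X,\overline Y_k,\widehat W_k)$ in the actual scheme. By the union bound, $\Pr(V=W_A)\ge1-|A|P_e$. On the other hand,

$$\Pr\{V=W_A,\ \mathcal N\le\gamma Q\}\le\gamma\int Q(\overline y)\,\frac1{|\mathcal M|}\sum_{w}\sum_x\mathcal Z_A(x,w_A\mid w,\overline y)\,d\overline y=\frac\gamma{|\mathcal M_A|}.$$

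The equality holds because $\sum_x\mathcal Z_A(x,\cdot\mid w,\overline y)$ is a distribution on $\mathcal M_A$ that does not depend on $w$. ∎

Take $A=A_b$. Relative to volume for $y$ and the law of $G_k$ for the coefficients, $\mathcal N$ is a product of values of $\varphi$, so $\mathcal N\le1$. Let $Q$ be uniform in $y$ on a set $\mathcal E\subseteq\mathbb F^n$ of volume $\gamma$. The probability in (8) is then at most $\Pr(Y_k\notin\mathcal E)$.

Over $\mathbb F_q$, take $\mathcal E=\mathbb F_q^n$, so that $\gamma=q^n$. Over $\mathbb R$, take $\mathcal E=\{y:\|y\|^2\le2nP'\}$. Markov's inequality gives $\Pr(Y_k\notin\mathcal E)\le\frac12$, and

$$\gamma\le\int e^{n/2-\|y\|^2/(4P')}\,dy=2^{n(\Lambda+1/2)}.$$

In both cases $(\frac12-KP_e)\,|\mathcal M_{A_b}|\le\gamma$. Hence $\sum_{k\in A_b}R_k$ is at most $\log q$ in the $\mathbb F_q$ model and at most $\Lambda+\frac12$ in the Gaussian model. ∎

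**Remark 2.** Lemma 1 also recovers the point-to-point result of [1]. In a finite-alphabet BC, let Rx-$k$'s marginal channel $\mathcal N_k$ have capacity $C_k$ and capacity-achieving output distribution $Q_k$. Then $D(\mathcal N_k(\cdot\mid x)\,\|\,Q_k)\le C_k$ for every input letter $x$ [13, Thm. 4.5.1]. Take $A=\{k\}$, $Q=Q_k^{\otimes n}$ and $\gamma=2^{n(C_k+\delta)}$ with $\delta>0$. Given $X$, the variable $\log(\mathcal N/Q)$ is a sum of $n$ independent terms with means at most $C_k$ and bounded variances. By Chebyshev's inequality the probability in (8) tends to zero, so $R_k\le C_k\le C_\Sigma$.

### A.2 Proof of NS Achievability

We use inputs from an additive group $\mathcal X$ of size $m$. In the $\mathbb F_q$ model, $\mathcal X=\mathbb F_q$. In the Gaussian model, $\mathcal X=\{0,\dots,m-1\}$ with addition modulo $m=1+\lfloor\sqrt{P/B}\rfloor$. Every vector in $\mathcal X^B$ meets the power constraint.

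Consider one channel use and write $b=b(k)$. Rx-$k$ maps a signal $y$ into $\mathcal X$ by $\pi_k(y)=y/G_{kb}$ over $\mathbb F_q$, and by $\pi_k(y)=\lfloor y/G_{kb}\rfloor\bmod m$ over $\mathbb R$. For $x\in\mathcal X^B$,

$$\pi_k(G_k\cdot x)=x_b+\pi_k\Big(\sum_{a\in S_k\setminus\{b\}}G_{ka}x_a\Big). \tag{9}$$

The error $N_k=\pi_k(Y_k)-\pi_k(G_k\cdot X)$ is zero over $\mathbb F_q$. Over $\mathbb R$ it is the residue of an integer of magnitude at most $1+c|Z_k|$. Gibbs' inequality with the distribution $2^{-|i|}/3$ on the integers then gives $H(N_k)\le c+3$.

Whenever $N_k$ is independent of a symbol $s$, the memoryless channel $s\mapsto s+N_k$ therefore has capacity at least

$$\rho=\log q\quad(\mathbb F_q\text{ model}),\qquad\rho=\max\{0,\log m-c-3\}\quad(\text{Gaussian model}). \tag{10}$$

In both models $\rho/\Lambda\to1$.

Now select one receiver $k_b\in A_b$ for each antenna $b$, and use the following box.

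* The Tx enters $s\in\mathcal X^B$ and obtains a uniform $X\in\mathcal X^B$, which it transmits.
* Rx-$k_b$ enters its coefficient vector and obtains $V_b=s_b-\pi_{k_b}(G_{k_b}\cdot X)$.

This box is non-signaling. The outputs of a group that includes the Tx are functions of its own inputs and the uniform $X$. For a group without the Tx, note that $x\mapsto(\pi_{k_b}(G_{k_b}\cdot x))_{b\in[B]}$ is a bijection of $\mathcal X^B$, since (9) can be solved from the root downward. Thus $(V_b)_{b\in[B]}$ is uniform whatever the inputs are.

Rx-$k_b$ computes $V_b+\pi_{k_b}(Y_{k_b})=s_b+N_{k_b}$. The error depends only on $X$ and that receiver's coefficients and noise, so it is independent of $s$. With a fresh box in each channel use, every selected receiver has a memoryless channel of capacity at least $\rho$.

Given $d$ in the set (7), select each Rx-$k$ at its antenna for a fraction $d_k$ of the uses. Fill any remaining uses with arbitrary selections and dummy symbols. This achieves $R_k=d_k\rho$ for all $k$, which proves (7) and the formula for $\mathcal C^{\rm NS}$. ∎

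## Appendix B. Proof of Theorem 2: Classical Coding

### B.1 Proof of Classical Converse

Label the receivers associated with the nodes of a root-to-leaf path as $1,\dots,L$, so that $S_1\subseteq\dots\subseteq S_L$. Let $U_k=(W_k,\dots,W_L)$, with $U_{L+1}$ empty. Fano's inequality and the independence of the messages and $G$ give

$$\begin{aligned}
\sum_{k=1}^L\big((1-P_e)\log|\mathcal M_k|-1\big)&\le\sum_{k=1}^LI(W_k;Y_k\mid G,U_{k+1})\\
&=h(Y_L\mid G)-h(Y_1\mid G,U_1)+\sum_{k=2}^L\big[h(Y_{k-1}\mid G,U_k)-h(Y_k\mid G,U_k)\big]\\
&\le n\Lambda+(L-1)\,n\big(\epsilon\Lambda+\log(\kappa/\epsilon)\big).
\end{aligned}\tag{11}$$

For Step (11), apply Theorem 1 to the law of $X$ given each value of $U_k$, average over these values, and use (1). The theorem applies because each such conditional input is independent of $(G,Z)$ and, in the Gaussian model, has finite second moment.

Take $\epsilon=1/\Lambda$ and let $n\to\infty$. Over $\mathbb F_q$ we may instead use the last assertion of Theorem 1. We obtain

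$$\sum_{k=1}^LR_k\le\begin{cases}\Lambda+(L-1)\log(2\kappa\Lambda)&\text{in both models},\\ \log q+L-1&\text{in the }\mathbb F_q\text{ model}.\end{cases} \tag{12}$$

Dividing by $\Lambda$ and letting $\Lambda\to\infty$ yields the constraints in (6). ∎

### B.2 Proof of Classical Achievability: Time Division

Let $d$ lie in the set (6). Label the receivers so that $|S_k|$ is non-decreasing, and write $j\prec k$ if $j<k$ and $S_j\subseteq S_k$. Give Rx-$k$ the time interval

$$I_k=[t_k,\,t_k+d_k),\qquad t_k=\sum_{j\prec k}d_j .$$

Rx-$k$ and its predecessors are associated with nodes on one path, so $I_k\subseteq[0,1)$. Since $\prec$ is transitive, $j\prec k$ implies $t_j+d_j\le t_k$. If $j\ne k$ and $b(j)\in S_k$, then $j\prec k$ or $k\prec j$, so $I_j$ and $I_k$ are disjoint.

During the fraction $I_k$ of the block, antenna $b(k)$ sends symbols $s\in\mathcal X$ for Rx-$k$. Antennas send $0$ at all other times. Throughout $I_k$, every other antenna heard by Rx-$k$ is thus silent, and $\pi_k(Y_k)=s+N_k$ with $N_k=\pi_k(Z_k)$ independent of $s$. By (10), the rates $R_k=d_k\rho$ are achievable simultaneously. This completes the proof of Theorem 2. ∎
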